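# The Sample Complexity of Online Reinforcement Learning with Self-Predictive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-predictive learning trains an encoder to predict the reward and its own next value. It is widely used in deep reinforcement learning (RL) in place of contrastive learning, because it models nothing else about the observation. We determine how many episodes are needed when a given class contains an exactly self-predictive encoder and the environment has bounded coverability, a condition under which a class of full transition models would give polynomial sample complexity. For horizon $H$, $A$ actions and coverability $C$ with $(AH)^{64}\le C\le A^H$, the minimax number of episodes at constant accuracy is
$$\exp\Big(\Theta\big(\sqrt{H\log A\,\log C}\big)\Big).$$
The upper bound comes from a new algorithm that needs only a realizable value function and depends polylogarithmically on the size of the class. The lower bound holds for every algorithm, even when the latent model is known and has five states and two actions. To the best of our knowledge, this is the first characterization of the statistical cost of self-predictive representation learning in online RL.

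## 1 Introduction

Representation learning is meant to let an RL agent explore at a cost that does not grow with the size of its observations. Qiu et al. (2022) proved such a guarantee for temporal contrastive learning in low-rank Markov decision processes (MDPs). Their function class describes the whole transition kernel, including the parts of an observation that are irrelevant to the task.

Their experiments use a different objective, that of self-predictive representations (SPR; Schwarzer et al., 2021). A self-predictive encoder only has to predict its own future, so it may discard distractors without modeling them. The same principle underlies DeepMDP (Gelada et al., 2019) and bisimulation-based methods (Zhang et al., 2021).

No representation can make exploration efficient in every MDP, so a structural condition is needed. We use coverability (Xie et al., 2023). It is small in low-rank MDPs, and it stays small when temporally correlated distractors are added. This leads to the following question:

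<p align="center"><i>How many episodes are needed to learn in a coverable MDP, given only a class that contains a self-predictive representation?</i></p>

There are two difficulties. The first concerns the algorithm. A wrong encoder can predict well on all the data collected so far and fail only when its own policy is run for a long time. Running every candidate policy costs the size of the class, and evaluating them all by importance sampling costs $A^H$.

The second concerns the lower bound. A self-predictive encoder predicts the law of its next value given the entire history, so the learner has many tests. A hard instance needs exponentially many wrong encoders that pass all of them. Coverability limits how much the environment can remember about past actions, so it cannot run a faithful copy of the latent model for each encoder.

We resolve both difficulties. The logarithm of the sample complexity is, up to constants, the geometric mean of $H\log A$ and $\log C$. The first quantity is the exponent of exhaustive search. The second is the exponent attainable with a full model class or with resets.

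**Contribution.** First, we give an algorithm whose sample complexity is subexponential in $H$ and polylogarithmic in the size of the class. It does not need Bellman completeness, density ratios or a simulator. Second, we prove a lower bound with the same exponent, up to a constant factor, for exactly self-predictive encoders with a known latent model of $A+3$ states. In the worst case, knowing the exact latent dynamics therefore improves the exponent by at most a constant factor over knowing a value function.

**Related Work.** Polynomial guarantees for low-rank MDPs have been obtained through maximum likelihood (Agarwal et al., 2020; Uehara et al., 2022) and contrastive estimation (Qiu et al., 2022; Zhang et al., 2022). Under coverability, polynomial guarantees are known with Bellman completeness (Xie et al., 2023), with realizable values and density ratios (Amortila et al., 2024a), and with a class of full models (Amortila et al., 2024b).

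The closest positive result is that of Mhammedi et al. (2024). They obtain polynomial sample complexity from coverability and a realizable optimal value function, provided that the learner can reset to visited states. We work without resets.

Amortila et al. (2024c) study latent dynamics in which the encoder recovers everything that drives future observations. They prove hardness for large latent models and analyze self-prediction under additional function approximation conditions. In their setting, a small latent model gives a Block MDP, which is tractable. Our encoders may discard persistent information.

Earlier lower bounds hide a combination lock or a latent structure behind rich observations. They concern policy learning (Sekhari et al., 2021; Li, 2026) and offline RL (Foster et al., 2022; Jia et al., 2024). We borrow their random relabeling of states. We also use moment matching in a form close to that of Wu and Yang (2019). Our algorithm builds on elimination by average Bellman error (Jiang et al., 2017) and on trajectory importance sampling (Kearns et al., 1999).

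## 2 Preliminaries

**Episodic MDP.** An MDP has a countable observation space $\mathcal X$, actions $[A]$ with $A\ge2$, horizon $H$ and a fixed initial observation $x_1$. At step $h$, the reward $r_h\ge0$ and the next observation are drawn from a law that depends on $(x_h,a_h)$. We assume $\sum_h r_h\le1$. A policy may be randomized and may depend on the history of the episode. Its value is $V^\pi=\mathbb E^\pi\sum_h r_h$, and it is $\varepsilon$-optimal if $V^\pi\ge\sup_{\pi'}V^{\pi'}-\varepsilon$. Every episode starts at $x_1$.

**Coverability.** Let $p_h(x)=\sup_\pi\mathbb P^\pi(x_h=x)$. The MDP has coverability at most $C$ if
$$\sum_x p_h(x)\le C\qquad\text{for all }h\le H.$$
This is the state version of the coefficient of Xie et al. (2023). The state-action version is larger by a factor of $A$.

**Self-Predictive Representation.** An encoder is a sequence of maps $\phi_h:\mathcal X\to\mathcal S$, where $|\mathcal S|=S$. The learner is given a finite class $\Phi$ of encoders.

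**Assumption 2.1 (Self-Prediction).** There are $\phi^*\in\Phi$ and a latent MDP $\bar M$ on $\mathcal S$, with kernels $\bar P_h$ and mean rewards $\bar r_h$, such that for all $h,x,a,s'$,
$$\mathbb E[r_h\mid x,a]=\bar r_h(\phi^*_h(x),a),\qquad \mathbb P\big(\phi^*_{h+1}(x_{h+1})=s'\mid x,a\big)=\bar P_h(s'\mid\phi^*_h(x),a).$$

Such an encoder is also called a bisimulation or a model-irrelevant abstraction (Givan et al., 2003; Li et al., 2006). By backward induction, composing $\phi^*$ with the optimal policy and value function of $\bar M$ gives those of the MDP.

## 3 Learning under Coverability

### 3.1 Algorithm

**Function Class.** The algorithm uses a finite class $\mathcal F$ of pairs $f=(\pi^f,V^f)$. Here $\pi^f$ is a Markov policy, $V_h^f:\mathcal X\to[0,1]$, and $V^f_{H+1}=0$.

**Definition 3.1 (Sound Pair).** A pair $f$ is sound if, for all $h$ and $x$,
$$V_h^f(x)\le\mathbb E^{\pi^f}\big[r_h+V^f_{h+1}(x_{h+1})\mid x_h=x\big].$$

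For example, any Markov policy together with its true value function is sound.

**Switching Policy.** Given $\varepsilon\in(0,1)$, set
$$R=\lceil4CH/\varepsilon\rceil,\qquad \ell=\min\Big\{H,\Big\lceil\sqrt{H\log R/\log A}\Big\rceil\Big\},\qquad J=\lceil H/\ell\rceil .$$
Let $h_j=\min\{1+(j-1)\ell,H+1\}$. Segment $j$ consists of the steps $I_j=\{h_j,\dots,h_{j+1}-1\}$.

For a nonempty $\mathcal U\subseteq\mathcal F$, choose
$$w_j(\cdot\mid x)\in\arg\max\Big\{\sum_{f\in\mathcal U}w(f)V^f_{h_j}(x):\ w\text{ a distribution on }\mathcal U,\ \max_fw(f)\le \frac{R^{j-1}}{|\mathcal U|}\Big\}.\tag{1}$$
At step $h_j$, the policy $\pi_{\mathcal U}$ draws $f_j\sim w_j(\cdot\mid x_{h_j})$ and follows $\pi^{f_j}$ throughout segment $j$. It therefore follows a random pair from the most optimistic $R^{-(j-1)}$ fraction of $\mathcal U$.

**Consistency Test.** A test episode draws $j$ uniformly from $[J]$, follows $\pi_{\mathcal U}$ before step $h_j$, and then acts uniformly at random. For every $f\in\mathcal U$, it records
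$$X_f=J\,|\mathcal U|\,w_j(f\mid x_{h_j})\prod_{h\in I_j}\big(A\,\pi^f_h(a_h\mid x_h)\big)\cdot\Big(V^f_{h_j}(x_{h_j})-\sum_{h\in I_j}r_h-V^f_{h_{j+1}}(x_{h_{j+1}})\Big).$$
For $\delta\in(0,1/2)$, put
$$\kappa=\frac{\varepsilon}{4JR^{J-1}},\qquad T=\lceil2\kappa^{-1}\log|\mathcal F|\rceil+1,\qquad n=\big\lceil8A^{2\ell}\kappa^{-2}\log(2T|\mathcal F|/\delta)\big\rceil .$$

**Algorithm 1 (Quantile Switching).** Start with $\mathcal G=\mathcal F$. Repeat the following until $\mathcal G$ is empty, and then return $\hat\pi$.

1. Let $\mathcal U$ contain the $\lceil|\mathcal G|/2\rceil$ pairs of $\mathcal G$ with the largest $V^f_1(x_1)$. Set $v=\min_{f\in\mathcal U}V_1^f(x_1)$.
2. Collect $n$ test episodes. Let $\mathcal B$ be the set of $f\in\mathcal U$ for which the average of $X_f$ exceeds $\varepsilon/4$.
3. If $|\mathcal B|\ge\kappa|\mathcal U|$, delete $\mathcal B$ from $\mathcal G$.
4. Otherwise, set $\hat\pi=\pi_{\mathcal U}$ and delete from $\mathcal G$ every $f$ with $V^f_1(x_1)\le v$.

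### 3.2 Main Result for the Algorithm

**Theorem 3.2 (Sample Complexity).** Suppose that the coverability is at most $C$ and that $f^*\in\mathcal F$ is sound. With probability at least $1-\delta$, Algorithm 1 returns a policy with $V^{\hat\pi}\ge V_1^{f^*}(x_1)-\varepsilon$. The number of episodes is at most
$$\mathrm{poly}(A,H,1/\varepsilon)\cdot\exp\Big(6\sqrt{H\log A\,\log\lceil4CH/\varepsilon\rceil}\Big)\cdot\log^2(|\mathcal F|/\delta).$$

**Corollary 3.3.** Under Assumption 2.1, with $\bar M$ unknown, an $\varepsilon$-optimal policy can be learned within the bound of Theorem 3.2 for accuracy $\varepsilon/2$ and
$$\log|\mathcal F|\le\log|\Phi|+SH\log(3AH/\varepsilon).$$

**Remark 3.4 (Markov Games).** Consider a zero-sum Markov game with coverability at most $C$ over joint policies, played against a fixed, unknown Markov opponent. The learner's Nash policy and the Nash value function form a sound pair in the induced MDP. If $\mathcal F$ contains this pair, Algorithm 1 attains the value of the game, up to $\varepsilon$, against that opponent.

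## 4 Hardness of Self-Predictive Learning

### 4.1 Construction

The latent model is a combination lock. It displays the correct action while it is *on*, and a wrong action usually switches it off. An observation contains $N$ copies of the lock. One is genuine and the others are decoys.

Three mechanisms hide the genuine copy.

- Within a stage of the lock, a decoy responds only to recent actions. This keeps the coverability small.
- Each decoy has a hidden rate of switching on by chance, and this rate eventually drops to zero. Moment matching conceals the drop.
- A rare common event, called a trigger, compensates for the hidden rate. This makes the genuine copy exactly Markov.

**Parameters and Timeline.** Let $c_0=3\cdot10^4$ and
$$m_1=\min\big\{\lfloor\tfrac13\log_AC\rfloor,\lfloor H/c_0\rfloor\big\},\qquad L=\lfloor\sqrt{Hm_1/c_0}\rfloor,\qquad N=A^{2L}.$$
Put $M_t=m_1+\dots+m_t$, with $M_0=0$, and $m_{t+1}=m_1+\lfloor M_t/16\rfloor$. Let $D$ be the first index with $M_D\ge8L$. Stage $t\le D$ uses
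$$W=A^{m_t},\qquad\theta=W^{-1/4},\qquad k=\lceil4L/m_t\rceil ,$$
where we suppress the index $t$.

A *round* consists of $m_t$ steps. A *block* consists of $k$ rounds and then a *thinning step*. A *stage* consists of $k$ blocks and then a *closing step*. An episode consists of an initial closing step, the $D$ stages, and a *reward step*. Any remaining steps are padding.

**Latent Model.** The states are $\mathsf{on}_b$ for $b\in[A]$, together with $\mathsf{slip}$, $\mathsf{off}$ and the absorbing state $\mathsf{dead}$. The initial state is $\mathsf{on}_1$. Whenever the next state is on, its digit $b$ is drawn afresh and uniformly.

Within a round, the *status* of a state and an action is:

- *hit*, if the state is $\mathsf{on}_b$ and the action is $b$;
- *slip*, if the state is $\mathsf{slip}$, or if it is $\mathsf{on}_b$ and the action is not $b$;
- *off*, if the state is $\mathsf{off}$.

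Define
$$\lambda(\text{hit})=(1-\theta)(1-1/W),\qquad\lambda(\text{slip})=-(1-\theta)/W,\qquad\lambda(\text{off})=0 .$$
States other than $\mathsf{dead}$ move as follows.

| Step | Transition of $\bar M$ |
|---|---|
| In a round, before its last step | On after a hit, $\mathsf{slip}$ after a slip, and $\mathsf{off}$ after off |
| Last step of a round | On with probability $\theta+(1-\theta)\lambda(\text{status})$, otherwise $\mathsf{off}$ |
| Thinning | On stays on with probability $1-\theta$; every other outcome is $\mathsf{off}$ |
| Closing | On stays on; every other state becomes $\mathsf{dead}$ |
| Reward and padding | Every state becomes $\mathsf{dead}$ |

The only reward is $1$, paid if the state is on at the reward step.

**Hidden Rates.** For each stage, Lemma 5.2 supplies a distribution $\mu$ on $[1/W,\theta]$ and a survival probability $\rho(\beta)$. Each copy starts the stage with a hidden rate $\beta\sim\mu$. At a thinning step, a positive rate either survives and is redrawn from $\mu$, or becomes $0$ for the rest of the stage.

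**Modes.** In environment $i\in[N]$, copy $i$ is genuine and determines the reward. Dead copies stay dead, and all copies die after the reward step. Otherwise, the dynamics depend on a mode shared by all copies. The episode begins in the coupled mode.

*Private mode.* Before the last step of a round, all copies follow the first row of the table. At the last step, a fresh common coin produces a trigger with probability $\theta$.

If there is no trigger, the copies behave as follows.

- The genuine copy turns on with probability $\beta+\lambda(\text{status})$ and is otherwise off. Its digits are always drawn afresh.
- Each decoy has its own independent uniform digits $b_h\in[A]$ and uniform variables $U_h\in[0,1]$. It displays $b_h$ whenever it is on at step $h$. It turns on if $\beta>0$ and
$$U_h\le\beta+(1-\theta)\Big(\mathbf 1\{a_{h'}=b_{h'}\text{ at every step }h'\text{ of the round}\}-\frac1W\Big).\tag{2}$$
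Otherwise it is off.

At a thinning step, a copy keeps its on or off status if its rate survives, and is otherwise off. A positive rate survives with probability $\rho(\beta)$, with one exception: **if the genuine copy is on, its rate survives with probability $1-\theta$.**

If there is a trigger, each copy that is not dead independently becomes a *member* with probability $1-(1-\theta)\beta/\theta$. A decoy uses $U_h$ for this decision. All members turn on with one common uniform digit, and the other living copies turn off. The mode becomes coupled.

*Coupled mode.* At each step before the closing step, a fresh random map $F_h$ with $F_h(s,a)\sim\bar P_h(\cdot\mid s,a)$ is applied to every copy. At the closing step, the copies that are on stay on, each with its own digit, and the others die. The next stage begins in the private mode.

*Finished mode.* If a stage reaches its closing step without a trigger, all decoys die at that step. From that step on, the genuine copy follows $\bar P$ with fresh randomness.

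**Observations.** The digits, uniform variables and rates of a decoy do not depend on the actions. We call them its *seed* and draw all seeds at step 1.

The hidden state $y_h$ consists of the decoy seeds and the common randomness used before step $h$. In the private mode, it also contains the genuine rate and the actions taken so far in the current round. It is erased after the reward step. We encode $y_h$ in a finite cyclic group $\mathcal Y$ that is the same for all $i$.

Let $Z=\lceil40H(A^{L/2}+1)^2\rceil$, and fix keys $K_h:[Z]\to\mathcal Y$. For $h\ge2$, the observation is
$$x_h=\big(s_h^1,\dots,s_h^N,\ z_h,\ y_h+K_h(z_h)\big),$$
where $s_h^j$ is the state of copy $j$ and $z_h$ is fresh and uniform on $[Z]$. At step 1, the last two entries are constants.

For fixed keys, $x_h$ determines $y_h$, so this defines an MDP $\mathcal M_{i,K}$. At unreachable observations, copy $i$ follows $\bar M$ and the other entries stay fixed. The encoder class is $\Phi=\{\phi^1,\dots,\phi^N\}$, where $\phi^j_h(x_h)=s_h^j$.

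### 4.2 Main Result for the Lower Bound

**Theorem 4.1 (Lower Bound).** There are absolute constants $c,H_0>0$ with the following property. Let $A\ge2$, $H\ge H_0$ and $(AH)^{64}\le C\le A^H$. The construction above has $A+3$ latent states and $|\Phi|\le A^H$, and:

1. Every $\mathcal M_{i,K}$ has coverability at most $C$ and optimal value at least $3/4$, and satisfies Assumption 2.1 with the same $\bar M$.
2. For every algorithm that knows $\bar M$ and $\Phi$ and uses at most $\exp(c\sqrt{H\log A\log C})$ episodes, there is some $\mathcal M_{i,K}$ on which its output satisfies $\mathbb E\,V^{\hat\pi}\le1/8$.

By Markov's inequality, such an output is $1/4$-optimal with probability at most $1/4$. In this range of $C$, the polynomial factors in Corollary 3.3 are absorbed by the exponential. This gives the characterization.

**Corollary 4.2 (Minimax Sample Complexity).** Let $A,H,C$ be as in Theorem 4.1. Consider problems that satisfy Assumption 2.1 with $S\le A+3$, $|\Phi|\le A^H$ and coverability at most $C$. The worst-case number of episodes needed to find a $1/4$-optimal policy with probability $3/4$ is
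$$\exp\Big(\Theta\big(\sqrt{H\log A\,\log C}\big)\Big),$$
whether or not the latent model is known.

## 5 Theoretical Analysis

This section states the main lemmas and sketches how they give the theorems. Complete proofs are in the appendices.

### 5.1 Analysis for the Algorithm

Define the segment residual of $f$ and its weighted sum by
$$e_j^f(x)=V^f_{h_j}(x)-\mathbb E^{\pi^f}\Big[\sum_{h\in I_j}r_h+V^f_{h_{j+1}}(x_{h_{j+1}})\,\Big|\,x_{h_j}=x\Big],$$
$$\mathcal E(f)=\sum_{j=1}^J\mathbb E^{\pi_{\mathcal U}}\big[|\mathcal U|\,w_j(f\mid x_{h_j})\,e^f_j(x_{h_j})\big].$$

**Lemma 5.1 (Switching).** For every nonempty $\mathcal U\subseteq\mathcal F$,
$$V^{\pi_{\mathcal U}}\ge\frac1{|\mathcal U|}\sum_{f\in\mathcal U}\big(V_1^f(x_1)-\mathcal E(f)\big)-\frac{JC}{R}.$$

**Proof Sketch of Theorem 3.2.** By coverability, the observation at the end of a segment reveals little about which pair was followed. The posterior of that pair is therefore usually feasible in (1) for the next segment, so switching loses almost no predicted value. This is Lemma 5.1. Either the switching policy attains the predicted value, or a $\kappa$ fraction of the pairs fails the test. The cost is polynomial in $A^\ell$ and $R^{H/\ell}$, and our choice of $\ell$ balances the two. See Appendix A.

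### 5.2 Analysis for the Lower Bound

**Lemma 5.2 (Moment Matching).** For each stage, there are a distribution $\mu$ on $k+1$ points of $[1/W,\theta]$ and a function $\rho$ with values in $[0,1]$ such that $\mathbb E_\mu\rho\le\theta$ and
$$\big|\mathbb E_{\beta\sim\mu}\big[(\rho(\beta)-(1-\theta))\,g(\beta)\big]\big|\le|g(0)|$$
for every polynomial $g$ of degree at most $k$.

**Lemma 5.3 (Validity).** Part 1 of Theorem 4.1 holds.

Let $\omega$ collect all common randomness, sampled in advance. Let $\mathcal T_t$ be the event that each of the first $t$ stages has a trigger. For fixed $\omega$ and a fixed action sequence $\mathbf a$, let $P_\omega(\cdot\mid\mathbf a)$ be the law of the state sequence of a decoy. Let $Q_\omega(\cdot\mid\mathbf a)$ be that of the genuine copy.

**Lemma 5.4 (One Copy).** If $\omega\notin\mathcal T_D$, every decoy is dead at the reward step, and for every $\mathbf a$,
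$$\mathrm{TV}\big(P_\omega(\cdot\mid\mathbf a),Q_\omega(\cdot\mid\mathbf a)\big)\le(H+1)A^{-L}.$$

**Proof Sketch of Theorem 4.1.** The event $\mathcal T_D$ has probability at most $A^{-L}$. Outside this event, Lemma 5.4 shows that no fixed action sequence distinguishes the genuine copy from a decoy. The learner chooses actions adaptively, but there are only $A^H$ action sequences, so concentration over the $N$ decoys holds for all of them at once. The keys conceal the hidden state. For a typical $i$, the interaction then resembles one in which every copy is a decoy and the reward is zero. See Appendix B.

## 6 Conclusion

Under coverability, a self-predictive representation reduces the sample complexity of online RL from $A^H$ to $\exp(\Theta(\sqrt{H\log A\log C}))$, and no algorithm does better. Polynomial guarantees therefore require more structure, a richer function class or stronger access to the environment.

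The results have three limits. Algorithm 1 enumerates its class, so it is not computationally efficient. The lower bound requires $C\ge(AH)^{64}$, and we have not optimized this exponent. Finally, the lower bound does not apply to low-rank MDPs, or to Exogenous Block MDPs (Efroni et al., 2022) whose class decodes the entire endogenous state. We do not determine the complexity of those models.

## Appendix A. Theoretical Analysis for the Algorithm

### A.1 Proof of Lemma 5.1

All probabilities in this proof are under $\pi_{\mathcal U}$. Put
$$Y_j=V^{f_j}_{h_j}(x_{h_j}),\qquad Y_j'=V^{f_j}_{h_{j+1}}(x_{h_{j+1}}).$$
The definition of $\mathcal E$ gives
$$\frac1{|\mathcal U|}\sum_{f\in\mathcal U}\mathcal E(f)=\sum_{j=1}^J\mathbb E[Y_j-Y_j']-V^{\pi_{\mathcal U}}.\tag{3}$$

Fix $j<J$. Following $\pi_{\mathcal U}$ before step $h_j$ and $\pi^f$ afterwards is a policy, so it reaches $x$ at step $h_{j+1}$ with probability at most $p_{h_{j+1}}(x)$. The constraint in (1) therefore yields
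$$\mathbb P(f_j=f,\ x_{h_{j+1}}=x)\le\frac{R^{j-1}}{|\mathcal U|}\,p_{h_{j+1}}(x).$$

Let $d(x)=\mathbb P(x_{h_{j+1}}=x)$. Call $x$ covered if $d(x)>0$ and $d(x)\ge p_{h_{j+1}}(x)/R$. The uncovered observations have total probability at most $C/R$.

Given a covered $x$, the conditional law of $f_j$ puts mass at most $R^j/|\mathcal U|$ on each pair. It is thus feasible in (1) for segment $j+1$, and the optimality of $w_{j+1}$ gives
$$\mathbb E[Y_j'\mid x_{h_{j+1}}=x]\le\mathbb E[Y_{j+1}\mid x_{h_{j+1}}=x].$$
Since all values lie in $[0,1]$, we obtain $\mathbb EY_j'\le\mathbb EY_{j+1}+C/R$.

Finally, $Y'_J=0$, and $w_1$ is uniform on $\mathcal U$. Substituting these facts into (3) proves the lemma. ∎

### A.2 Proof of Theorem 3.2

**Termination.** Step 3 deletes at least a $\kappa/2$ fraction of $\mathcal G$. Step 4 deletes $\mathcal G\setminus\mathcal U$ and at least one pair of $\mathcal U$, which is at least half of $\mathcal G$. Since $|\mathcal F|e^{-\kappa T/2}<1$, there are at most $T$ iterations.

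**Concentration.** Condition on the earlier iterations. Importance sampling gives $\mathbb EX_f=\mathcal E(f)$, and
$$|X_f|\le2JR^{J-1}A^\ell=\frac{A^\ell\varepsilon}{2\kappa}.$$
By Hoeffding's inequality, the average of $X_f$ differs from $\mathcal E(f)$ by more than $\varepsilon/4$ with probability at most $2\exp(-n\kappa^2/(8A^{2\ell}))$. A union bound shows that, with probability at least $1-\delta$, this happens for no pair in any iteration. We work on that event.

**Correctness.** Soundness gives $e_j^{f^*}\le0$ everywhere. Hence $\mathcal E(f^*)\le0$ whenever $f^*\in\mathcal U$, and Step 3 never deletes $f^*$.

Suppose that Step 4 is executed. Pairs of $\mathcal U$ outside $\mathcal B$ have $\mathcal E(f)\le\varepsilon/2$. The pairs in $\mathcal B$ form less than a $\kappa$ fraction of $\mathcal U$ and have $\mathcal E(f)\le JR^{J-1}$. The average of $\mathcal E$ is therefore at most $3\varepsilon/4$. Since $JC/R\le\varepsilon/4$, Lemma 5.1 gives $V^{\pi_{\mathcal U}}\ge v-\varepsilon$.

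The pair $f^*$ is eventually deleted in Step 4, and at that time $v\ge V_1^{f^*}(x_1)$. All later values of $v$ are larger. The returned policy thus has the stated value.

**Number of episodes.** Let $\Gamma=\sqrt{H\log A\log R}$. The choice of $\ell$ gives $A^\ell\le Ae^\Gamma$ and $R^{J-1}\le e^\Gamma$. Hence
$$nT=O\Big(A^2H^3\varepsilon^{-3}e^{5\Gamma}\log(2|\mathcal F|)\log(2T|\mathcal F|/\delta)\Big).$$
Since $\log T=O(\Gamma+\log(2H|\mathcal F|/\varepsilon))$, the bound follows. ∎

### A.3 Proof of Corollary 3.3

Let $\tau=\varepsilon/(2H)$. Let $\mathcal F$ contain all pairs $(\bar\pi\circ\phi,\bar V\circ\phi)$, where $\phi\in\Phi$, $\bar\pi$ is a deterministic latent policy, and $\bar V$ takes values in $\tau\mathbb Z\cap[0,1]$. This class has the stated size.

Let $\bar\pi^*$ and $\bar V^*$ be optimal in $\bar M$. For $h\le H$, define
$$\bar V_h=\max\big\{0,\ \tau\lfloor\bar V_h^*/\tau\rfloor-(H-h)\tau\big\}.$$
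Then $\bar V_{h+1}\ge\bar V^*_{h+1}-(H-h)\tau$. The backup of $\bar V_{h+1}$ under $\bar\pi^*$ is nonnegative and at least $\bar V_h^*-(H-h)\tau$, so it is at least $\bar V_h$.

By Assumption 2.1, $(\bar\pi^*\circ\phi^*,\bar V\circ\phi^*)$ is sound. Its initial value is within $H\tau=\varepsilon/2$ of the optimum. Apply Theorem 3.2 with accuracy $\varepsilon/2$. ∎

## Appendix B. Theoretical Analysis for the Lower Bound

### B.1 Parameter Bounds

For sufficiently large $H_0$, the definitions and the range of $C$ give
$$A^{m_1}\ge(AH)^{20},\qquad m_1\le L\le H/c_0,\qquad L\log A\ge\frac{\sqrt{H\log A\log C}}{3c_0}.\tag{4}$$
The last inequality uses $m_1\ge(\log_AC)/(2c_0)$ and $L\ge\frac12\sqrt{Hm_1/c_0}$. In particular, $N\le A^H$.

For $t\le D$, we have $m_t\le m_1+L/2\le2L$, so $k\le6L/m_t$. The length of stage $t$ is
$$k(km_t+1)+1\le3k^2m_t\le108L^2/m_t.$$
Also, $m_{t+1}\ge M_t/16$ and $M_t\ge(17/16)^{t-1}m_1$. It follows that $\sum_t1/m_t\le273/m_1$. The timeline therefore has at most $c_0L^2/m_1\le H$ steps before padding.

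In particular, $k\le H$ and $D\le H$. Together with (4), this gives, in every stage,
$$4k^2\theta\le\theta^{1/2}\le\frac1{4H^2},\qquad2k^3\theta\le1,\qquad(2/W)^k\le\theta^k\le A^{-L}.\tag{5}$$
A stage has $k^2$ trigger coins, and all these coins are independent. Since $\theta^{1/2}=A^{-m_t/8}$,
$$\mathbb P(\mathcal T_t)\le4^{-t}A^{-M_t/8},\qquad\mathbb P(\mathcal T_D)\le A^{-L}.\tag{6}$$

### B.2 Proof of Lemma 5.2

Put $\beta_0=1/W=\theta^4$ and $\beta_u=\theta u^2/k^2$ for $u\in[k]$. By (5), $0<\beta_0<\beta_1$. Let $\Lambda_1,\dots,\Lambda_k$ be the Lagrange basis for the nodes $\beta_1,\dots,\beta_k$. Then
$$|\Lambda_u(\beta_0)|\le|\Lambda_u(0)|=\prod_{v\in[k],\,v\ne u}\frac{v^2}{|v^2-u^2|}=\frac{2(k!)^2}{(k-u)!\,(k+u)!}\le2 .$$
Set $\mu(\beta_0)=1-\theta$ and $\rho(\beta_0)=0$. For $u\in[k]$, set
$$\mu(\beta_u)=\frac\theta k,\qquad\rho(\beta_u)=1-\theta+\Delta_u,\qquad\Delta_u=\frac{k(1-\theta)^2}{\theta}\cdot\frac{\beta_0}{\beta_u}\,\Lambda_u(\beta_0).$$
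By (5), $|\Delta_u|\le2k^3\theta^2\le\theta$. Hence $\rho$ takes values in $[0,1]$, and $\mathbb E_\mu\rho\le\theta$.

Write $g(\beta)=g(0)+\beta\tilde g(\beta)$, where $\tilde g$ has degree at most $k-1$. By Lagrange interpolation,
$$\mathbb E_\mu\big[(\rho(\beta)-(1-\theta))\,\beta\tilde g(\beta)\big]=(1-\theta)^2\beta_0\Big(-\tilde g(\beta_0)+\sum_{u=1}^k\Lambda_u(\beta_0)\tilde g(\beta_u)\Big)=0 .$$
The remaining term is $g(0)\,\mathbb E_\mu[\rho-(1-\theta)]$, whose absolute value is at most $|g(0)|$. ∎

### B.3 Proof of Lemma 5.3

**Self-prediction.** Condition on the entire current observation and the action. These do not reveal the current trigger coin, the current map $F_h$, or the fresh randomness of the genuine copy.

In the private mode, a living genuine copy with $\beta=0$ is off. If $\beta>0$, then $1/W\le\beta\le\theta$. In both cases, $\beta+\lambda(\text{status})$ and the membership probability lie in $[0,1]$.

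At the last step of a round, the genuine copy turns on with probability
$$(1-\theta)\big(\beta+\lambda(\text{status})\big)+\theta\Big(1-\frac{(1-\theta)\beta}{\theta}\Big)=\theta+(1-\theta)\lambda(\text{status}).$$
At a thinning step, it stays on with probability $1-\theta$ if it is on, and it stays off otherwise. At all other steps and in the other modes, it follows $\bar P$ by definition. Its next digit is always uniform, and its state determines the reward. Thus $\phi^i$ satisfies Assumption 2.1.

**Optimal value.** Consider the policy that plays the digit of the genuine copy. Starting from on, it ends a round off with probability
$$1-\theta-(1-\theta)^2(1-1/W)\le2\theta .$$
It is switched off at a thinning step with probability $\theta$. By (5), its failure probability in a stage is at most $3k^2\theta\le1/(4H^2)$. Summing over the stages shows that its value is at least $3/4$.

**Coverability.** Let $\zeta_h$ consist of the decoy seeds, the common randomness used before step $h$, and $z_h$. Its law does not depend on the policy, and $x_h$ determines it. Let $n_h(\zeta)$ be the number of observations reachable at step $h$ with $\zeta_h=\zeta$. Then
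$$\sum_xp_h(x)\le\mathbb E\,n_h(\zeta_h).$$

Let $h$ lie in stage $t$. Outside $\mathcal T_{t-1}$, the mode is finished and $n_h\le S=A+3$. On $\mathcal T_{t-1}$, we count as follows.

- In each earlier stage, $\zeta_h$ determines which decoys would be members. All members share one state after the trigger, and so do all living nonmembers. The living decoys are therefore determined by which of these two groups was on at each closing step. This gives at most $4^{t-1}$ possibilities.
- In the private mode, (2) shows that the living decoys' states are determined by the actions in the last completed round and the current round. These actions also determine the stored prefix. This gives at most $W^2$ possibilities.
- In the coupled mode, the two group states give at most $S^2\le W^2$ possibilities instead.
- The genuine state and rate give at most $S(k+2)\le S(H+2)$ possibilities.

Using (6) and $2m_t-M_{t-1}/8\le2m_1$, we obtain
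$$\sum_xp_h(x)\le S+S(H+2)A^{2m_t-M_{t-1}/8}\le S(H+3)A^{2m_1}\le A^{3m_1}\le C .$$
At the reward step, the same count applies with $\mathcal T_D$ and $4^D$, and without the factor $W^2$. At step 1 and during padding, the sum equals $1$. ∎

### B.4 Proof of Lemma 5.4

Fix $\omega\notin\mathcal T_D$ and $\mathbf a$. Some stage has no trigger, so every decoy dies before the reward step. We couple a decoy and the genuine copy one block at a time.

At the start of a private block, a copy has one of four types: dead, off with rate zero, off with a positive rate, or on with a positive rate. Given its past and its type, a positive rate is a fresh draw from $\mu$. We count the first displayed digit as part of the block. Suppose that the two copies have the same type. For the first two types they evolve identically, so assume that the rate is positive.

**Rounds.** Given $\beta$, the two copies have the same law during the rounds. For a decoy that starts a round on, the indicator in (2) is $1$ after a hit and $0$ after a slip. For a decoy that starts it off, the digits of the round have not been displayed, so the indicator has mean $1/W$. In each case, the decoy turns on with probability $\beta+\lambda(\text{status})$.

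At a trigger, both copies also have the same membership probability. If the block contains a trigger, they can therefore be coupled exactly through it. They then follow the same maps $F_h$ and enter the next stage with the same type.

**Thinning.** Suppose that the block has no trigger. Let $o$ be the sequence of states up to the start of its thinning step, and let $g_o(\beta)$ be its probability given $\beta$. Each round contributes one factor that is affine in $\beta$, so $g_o$ is a polynomial of degree at most $k$.

The joint laws of $o$ and the survival indicator differ only when $o$ ends on. By Lemma 5.2, their total variation distance is
$$\sum_{o\text{ ends on}}\big|\mathbb E_\mu[(\rho(\beta)-(1-\theta))g_o(\beta)]\big|\le\sum_{o\text{ ends on}}|g_o(0)|.$$

If some round of $o$ starts off, the last such round ends on. That round contributes the factor $\beta+\lambda(\text{off})=\beta$, so $g_o(0)=0$. In every remaining sequence, all $k$ rounds start and end on. Summing over the displayed digits, each round then contributes
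$$\frac1W|\lambda(\text{hit})|+\Big(1-\frac1W\Big)|\lambda(\text{slip})|\le\frac2W .$$
The distance is thus at most $(2/W)^k\le A^{-L}$. If the copies agree on $o$ and on survival, they have the same type afterwards.

**Closing.** There are at most $H$ blocks, so these couplings fail with total probability at most $HA^{-L}$.

In the first stage without a trigger, the decoy's rate survives all $k$ thinning steps with probability $(\mathbb E_\mu\rho)^k\le A^{-L}$. If it does not survive and the couplings have succeeded, neither copy is on at the closing step. Both are then dead for the rest of the episode. Adding the failure probabilities proves the lemma. ∎

### B.5 Proof of Theorem 4.1

Part 1 is Lemma 5.3. For part 2, by (4) it suffices to consider an algorithm that uses $n\le A^{L/2}$ episodes. We run its output in an additional episode $n+1$. The probability of a reward in that episode is $\mathbb E\,V^{\hat\pi}$.

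**Removing the hidden state.** Draw all keys uniformly at random. As long as no value of $z_h$ recurs at the same step $h$, the pair $(z_h,y_h+K_h(z_h))$ can be coupled with independent uniform noise. A recurrence has probability at most $H(n+1)^2/Z\le1/40$. At this cost in total variation, we may assume that the algorithm sees only the copy states and the rewards.

**One episode.** Let $\mathbb P_0$ be the environment in which all $N$ copies are decoys and the reward is zero. Let $\mathbb P_i$ be environment $i$. For the analysis, we add $\omega$ to the record of an episode. Let $o^j$ be the state sequence of copy $j$.

Given $\omega$, the copies use independent randomness and interact only through the actions. For any policy, the probability of a record under $\mathbb P_0$ is therefore
$$\mathbb P(\omega)\prod_h\pi(a_h\mid\text{history})\prod_{j=1}^NP_\omega(o^j\mid\mathbf a).$$
Under $\mathbb P_i$, the $i$th factor is replaced by $Q_\omega(o^i\mid\mathbf a)$.

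Let $G_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the support of $\mathbb P_0$. If $\omega\notin\mathcal T_D$, every sequence $o^i$ in that support is dead at the reward step. The rewards then agree, and
$$G_i=Q_\omega(o^i\mid\mathbf a)/P_\omega(o^i\mid\mathbf a).$$

Fix such an $\omega$. Under $\mathbb P_0$, the sequence $o^i$ is a function of seed $i$ and $\mathbf a$. For each fixed $\mathbf a$, the variables $(1-G_i)_+$, $i\in[N]$, are thus independent and lie in $[0,1]$. Their common mean is the distance in Lemma 5.4.

Hoeffding's maximal inequality over the $A^H$ action sequences gives
$$\mathbb E\max_{\mathbf a}\frac1N\sum_{i=1}^N(1-G_i)_+\le(H+1)A^{-L}+\sqrt{\frac{H\log A}{2N}}.$$
This also bounds the value at an adaptively chosen sequence. On $\mathcal T_D$, we bound $(1-G_i)_+$ by $1$. By (6), every policy satisfies
$$\frac1N\sum_{i=1}^N\mathbb E_0(1-G_i)_+\le\big(H+2+\sqrt{H\log A}\big)A^{-L}\le\frac{A^{-L/2}}{20},\tag{7}$$
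where the last inequality uses $A^{L/2}\ge(AH)^{10}$.

**All episodes.** The likelihood ratio of the whole interaction is the product of the episode ratios $G_{i,1},\dots,G_{i,n+1}$. For nonnegative numbers,
$$\Big(1-\prod_uG_{i,u}\Big)_+\le\sum_u(1-G_{i,u})_+ .$$
Applying (7) to each episode, conditionally on the earlier ones, gives
$$\frac1N\sum_{i=1}^N\mathrm{TV}\big(\mathbb P_0^{(n+1)},\mathbb P_i^{(n+1)}\big)\le\frac{(n+1)A^{-L/2}}{20}\le\frac1{10}.$$

There is no reward under $\mathbb P_0$. Averaged over $i$ and the keys, the probability of a reward in episode $n+1$ is therefore at most $1/10+1/40=1/8$. Some fixed pair $(i,K)$ satisfies the same bound. ∎
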